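# Minimizing a composite objective when no term is simple

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize, over a known compact convex set, a sum of convex terms, each given by its own oracle. Some terms have Hölder continuous gradients, or bounded subgradients, on this set. The other $m$ terms are arbitrary Lipschitz convex functions, the $j$-th depending on $n_j$ known affine forms. No proximal operator is available. We construct a deterministic method in which the complexities of the terms separate. Each term of the first kind has its own budget of calls and contributes, up to a constant, its classical error for that budget. The $j$-th term of the second kind is called $O(n_jS\ln(2m))$ times, where $S$ is logarithmic in the relative accuracy, the budgets and $m$.

In particular, the sum of an $L$-smooth convex function and a Lipschitz convex function on an $n$-dimensional ball of radius $R$ is minimized with $O(\sqrt{LR^2/\epsilon})$ gradients of the first and $O(n\ln\frac1\epsilon)$ subgradients of the second. The same bounds hold for a feasible set given by a linear minimization oracle, or by a separation oracle and a known inner ball. Only oracle calls are counted. Between the calls, the method solves explicit convex problems of polynomial size.

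**Keywords:** convex optimization, composite objective, oracle complexity, optimal methods, cutting planes, inscribed ellipsoids, gradient sliding.

## 1 Introduction

**Motivation.** Nesterov [12] proved that a sum
$$\phi(x)=f(x)+\Psi(x)\tag{1.1}$$
of a smooth convex function and a general convex function can be minimized as fast as $f$ alone. His method needs $K=O(\sqrt{LR^2/\epsilon})$ gradients, where $L$ is the Lipschitz constant of $\nabla f$ and $R$ bounds the distance to a solution. It requires $\Psi$ to be *simple*: the proximal subproblems must be solvable in closed form.

Suppose instead that $\Psi$ is a second black box, Lipschitz continuous on a ball in $\mathbb R^n$. Taken alone, it costs $N=O(n\ln\frac1\epsilon)$ oracle calls [11]. The standard approaches to the sum give up one of the two bounds.

| Approach | Calls of $f$ | Calls of $\Psi$ |
|---|---|---|
| Cutting planes applied to $\phi$ | $O(N)$ | $O(N)$ |
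| Accelerated method, cutting planes in each subproblem | $O(K)$ | $O(KN)$ |
| Gradient sliding [6] | $O(K)$ | $O(K+\epsilon^{-2})$ |
| This paper | $O(K)$ | $O(N)$ |

Thus the subproblems of an entire accelerated run need only as much information about $\Psi$ as one minimization of $\Psi$. The number of gradients depends neither on the dimension nor on $\Psi$. This is a special case of a theorem on sums with any number of terms (Theorem 1). Here are three situations that it covers.

**1. Least squares with a complicated penalty.** Let $f(x)=\frac12\|Ax-b\|_2^2$ on a ball, and let $\Psi$ be a norm generated by a submodular function [1]. A subgradient of $\Psi$ costs one run of the greedy algorithm, while its proximal operator requires submodular minimization. We need $O(K)$ matrix-vector products and $O(N)$ greedy runs in total.

**2. Constrained minimization.** Let the feasible set be given by a linear minimization oracle, and let $f$ be smooth on a ball containing it. We find a feasible $\epsilon$-solution with $O(K)$ gradients and $O(N)$ linear minimizations. Conditional gradient sliding [8] uses $O(LR^2/\epsilon)$ linear minimizations, which is preferable only when the dimension is large or the accuracy is low. Our bounds also hold for a separation oracle with a known inner ball.

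**3. Sums of many terms.** For $m$ Lipschitz terms, the $j$-th depending on $n_j$ variables, Dong, Jiang, Lee, Padmanabhan and Ye [2] bound the total number of calls by $\sum_jn_j$ times a logarithm. We obtain such a bound for the total, and also bound each individual count by $n_j$ times logarithms. Both bounds persist when smooth or Hölder smooth terms are added, each with its own budget.

Separation of complexities between dimension-free classes goes back to the sliding methods [6, 7, 8]. Cutting planes are combined with accelerated steps for saddle-point problems with a small block in [3], and with linear minimization oracles in [14]. We know of no earlier method with the bounds in the last line of the table.

The construction borrows several ideas. Estimate functions, and the use of a barrier as a composite term, appear in [12]. Our barrier comes from the method of inscribed ellipsoids [13], and Lemma 1 is a variant of the volume inequality behind that method. Controlling the movement of iterates by increasing models is the principle of level methods [9, 5]. Charging each call either to an outer or to an inner approximation is an idea of [2]. The new step is to run all terms on a common clock, so that a cut in one term never undoes the progress made with another.

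**Contents.** Section 2 studies the barrier. Section 3 states the problem and the method, and bounds the number of calls. Section 4 bounds the error and gives the main theorem. Section 5 treats constraints, strong convexity and inexact auxiliary problems.

**Notation.** The variable $x$ belongs to a finite-dimensional space with an arbitrary norm $\|\cdot\|$. In coordinate spaces, $|\cdot|$ is the Euclidean norm and $\mathcal B_r$ is the Euclidean ball of radius $r$ about the origin. The conjugate of $\Psi$ is $\Psi^*(\xi)=\sup_u[\langle\xi,u\rangle-\Psi(u)]$. For $z=(u,t)$ and $\zeta=(\xi,s)$ with scalar $t,s$, put
$$h(z,\zeta)=\langle\xi,u\rangle-t-s.$$
Then $h(z,\zeta)\le0$ whenever $z\in\operatorname{epi}\Psi$ and $\zeta\in\operatorname{epi}\Psi^*$.

## 2 Ellipsoidal barrier

For a closed convex set $P\subseteq\mathcal B_3\subset\mathbb R^q$, define
$$F_P(z)=-\frac1q\ln\max_W\left\{\frac{\operatorname{vol}W}{\operatorname{vol}\mathcal B_3}:\ z+W\subseteq P\right\},\tag{2.1}$$
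where $W$ ranges over ellipsoids centered at the origin. Outside $\operatorname{int}P$, set $F_P=+\infty$.

Write $W=C\mathcal B_1$ with a symmetric matrix $C\succeq0$. The admissible pairs $(z,C)$ form a compact convex set, and $-\ln\det C$ is closed and convex. Hence $F_P$ is closed and convex. It is nonnegative, and it increases when $P$ shrinks. Since $z+W\subseteq P$ and $z'\in P$ imply $\frac12(z+z'+W)\subseteq P$, we have
$$F_P\left(\tfrac{z+z'}2\right)\le F_P(z)+\ln2,\qquad z'\in P.\tag{2.2}$$

**Lemma 1** *Let $P^+\subseteq P$ be closed and convex, and let $z\notin\operatorname{int}P^+$. Then for every $z'$,*
$$F_P\left(\tfrac{z+z'}2\right)\le\tfrac12F_P(z)+\tfrac12F_{P^+}(z')-\tfrac1{32q}.\tag{2.3}$$

**Proof:** Assume that the right-hand side is finite, and take optimal ellipsoids $z+W\subseteq P$ and $z'+W'\subseteq P^+$. We must inscribe in $P$ an ellipsoid centered at the midpoint, with volume at least $e^{1/32}(\operatorname{vol}W\operatorname{vol}W')^{1/2}$. This claim is affine invariant. So let $W'$ be the unit ball, and let $W$ have semi-axes $\sigma_1,\dots,\sigma_q$ along the coordinate axes.

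Put $g=\frac12(z'-z)$. Since $z\notin\operatorname{int}(z'+W')$, we have $|g|\ge\frac12$. For a direction $y$, denote
$$a=\Big(\sum_i\sigma_i^2y_i^2\Big)^{1/2},\qquad b=|y|,\qquad c=\langle y,g\rangle,\qquad\Delta=\tfrac12(b-a).$$
The support function of $P-\frac12(z+z')$ at $y$ is at least
$$\max\{a-c,\ b+c\}=\tfrac{a+b}2+|c+\Delta|.$$
Its square is therefore at least
$$\left(\tfrac{a+b}2\right)^2+(c+\Delta)^2=\tfrac12\left[\left(\tfrac{a+b}2\right)^2+ab\right]+\tfrac12\Delta^2+(c+\Delta)^2\ \ge\ \sum_i\kappa_iy_i^2+\tfrac13c^2,$$
where $\kappa_i=\sigma_i+\frac18(1-\sigma_i)^2$. Here we used the triangle inequality for $a+b$, the Cauchy–Schwarz inequality for $ab$, and minimized the last two terms in $\Delta$.

Thus $P$ contains the ellipsoid centered at the midpoint whose squared support function has matrix $\Sigma=\operatorname{diag}(\kappa)+\frac13gg^T$. Let $\kappa_1$ be the largest of the $\kappa_i$. Then
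$$\frac{\det\Sigma}{\prod_i\sigma_i}=\Big(1+\sum_i\frac{g_i^2}{3\kappa_i}\Big)\prod_i\frac{\kappa_i}{\sigma_i}\ \ge\ \frac{\kappa_1+\frac1{12}}{\sigma_1}=1+\frac18\Big(\sigma_1-2+\frac5{3\sigma_1}\Big)>1.07>e^{1/16}.$$
Taking the square root proves the claim. □

**Lemma 2** *Let $\Phi$ be convex, $z(\cdot)$ affine and $\mu>0$. Suppose that $\bar w$ minimizes $\Phi(w)+\mu F_P(z(w))$ with a finite value. If $P^+\subseteq P$ is closed and convex and $z(\bar w)\notin\operatorname{int}P^+$, then replacing $P$ by $P^+$ raises the minimal value by at least $\frac\mu{16q}$.*

**Proof:** Let $\alpha$ be the old minimum, and let $\alpha'$ be the value of the new function at any point $w'$. Evaluating the old function at $\frac12(\bar w+w')$ and using (2.3), we get $\alpha\le\frac12(\alpha+\alpha')-\frac\mu{32q}$. □

The gain does not depend on $\Phi$. We can therefore put all the other terms of the objective into $\Phi$.

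## 3 Gradient method with two-sided cuts

Consider the problem
$$\phi^*=\min_{x\in Q}\Big[\phi(x)=\sum_{i=1}^pf_i(x)+\sum_{j=1}^m\Psi_j(B_jx)\Big],\qquad p\ge0,\ m\ge1.\tag{3.1}$$
We assume that $\phi^*$ is finite and attained at $x^*$, and that the following conditions hold.

- The set $Q$ is compact, convex and known. We have a continuous function $d$, strongly convex on $Q$ with parameter one, such that $0\le d\le\frac12R^2$ on $Q$. In particular, the diameter of $Q$ is at most $2R$.
- At any $y\in Q$, the oracle of $f_i$ returns an affine function $l_{i,y}$ with
$$0\le f_i(x)-l_{i,y}(x)\le L_i\|x-y\|^{1+\nu_i},\qquad x\in Q,\tag{3.2}$$
where $\nu_i\in[0,1]$. An $L$-Lipschitz gradient gives $\nu_i=1$ and $L_i=L/2$. Bounded subgradients give $\nu_i=0$.
- The known affine map $B_j$ sends $Q$ into $\mathcal B_1\subset\mathbb R^{n_j}$. The function $\Psi_j$ is closed and convex, its domain lies in $\mathcal B_1$, and $|\Psi_j|\le V$ on its domain.

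To include indicator functions, we measure the result by the envelopes
$$\tilde\Psi_j(u)=\min_{u'}\big[\Psi_j(u')+V|u-u'|\big]=\max_{|\xi|\le V}\big[\langle\xi,u\rangle-\Psi_j^*(\xi)\big].\tag{3.3}$$
Let $\tilde\phi$ be $\phi$ with each $\Psi_j$ replaced by $\tilde\Psi_j$. If all $\Psi_j$ are finite and $V$-Lipschitz on $\mathcal B_1$, then $\tilde\phi=\phi$ on $Q$.

We access $\Psi_j$ only through the following operation.

**Definition 1** *A test of $\Psi$ receives $z=(u,t)$ and $\zeta=(\xi,s)$ with $|u|\le1$, $|\xi|\le3V$ and $h(z,\zeta)\ge0$. It returns one of the following:*

- *a primal cut, which is a point $\zeta^+=(\xi^+,s^+)\in\operatorname{epi}\Psi^*$ with $|\xi^+|\le3V$ and $h(z,\zeta^+)\ge0$;*
- *a dual cut, which is a point $z^+\in\operatorname{epi}\Psi$ with $h(z^+,\zeta)\ge0$.*

One call of either of two usual oracles implements a test.

*Subgradient oracle.* Here $\Psi$ is $V$-Lipschitz on $\mathcal B_1$, and we obtain $\Psi(u)$ and a subgradient $g$ with $|g|\le V$. If $t\le\Psi(u)$, return $\zeta^+=(g,\langle g,u\rangle-\Psi(u))$. Otherwise return $z^+=z$.

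*Conjugate oracle.* We obtain a maximizer $u^+$ of $\langle\xi,\cdot\rangle-\Psi$ and the value $\Psi(u^+)$. If $s\le\Psi^*(\xi)$, return $z^+=(u^+,\Psi(u^+))$. Otherwise return $\zeta^+=\zeta$. For an indicator function, this is the linear minimization oracle.

The method receives an accuracy $\epsilon>0$ and integer budgets $K_i\ge1$. Let $S$ be the smallest integer with
$$2^S\ge\max\{16,\ 160\,mV/\epsilon,\ K_1^4,\dots,K_p^4\}.\tag{3.4}$$
Dividing $\phi$ and $\epsilon$ by $V$, we take $V=1$ in the method and in its analysis. Put
$$\delta=2^{-S},\qquad\eta=\frac\epsilon{10},\qquad q_j=n_j+1,\qquad\bar q=\sum_jq_j,\qquad\pi_j=\frac1{2m}+\frac{q_j}{2\bar q}.$$

For each $i$, the method keeps the maximum $\hat f_i$ of all affine functions returned so far by the oracle of $f_i$. For each $j$, it keeps a weight $\mu_j$ and two subsets $P_j,D_j$ of $\mathcal B_3\subset\mathbb R^{q_j}$. Within this ball, they are outer approximations of $\operatorname{epi}\Psi_j$ and $\operatorname{epi}\Psi_j^*$.

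For $w=(v,t_1,\dots,t_m)$ with $v\in Q$, write $z_j=(B_jv,t_j)$. The model and the estimate function are
$$\hat\phi(w)=\sum_i\hat f_i(v)+\sum_jt_j,\qquad\psi(w)=\lambda\hat\phi(w)+\frac{\eta\sqrt\lambda}{R^2}\,d(v)+\sum_j\mu_jF_{P_j}(z_j).\tag{3.5}$$
Denote $\psi^*=\min\psi$.

The output is a weighted average of minimizers of $\psi$. We regard the accumulated weight $A\le1$ as *time*, and fix in advance the following list of *events*, sorted by time with ties in any order:

- a call of $f_i$ at each time $A_{i,k}=(k/K_i)^4$, $1\le k<K_i$;
- a doubling of $\lambda$ at each time $2\delta,4\delta,\dots,\frac12$;
- termination at time $1$.

Tests are not scheduled. They are triggered by the quantities
$$U_j(\beta)=\max_\zeta\big[H_j(\zeta)+\beta h(z_j,\zeta)-\mu_jF_{D_j}(\zeta)\big],\tag{3.6}$$
where the affine function $H_j$ accumulates $h(z_j,\cdot)$ over time. Lemma 5 will show that $U_j(0)$ controls how much the accumulated values $t_j$ underestimate $\tilde\Psi_j$ at the average point. The clock runs as long as none of these quantities grows.

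> **Method $\mathcal M(\epsilon,K_1,\dots,K_p)$**
>
> **Initial settings:** Call every $f_i$ at an arbitrary $x_0\in Q$. Set $P_j=D_j=\mathcal B_3$, $\mu_j=\eta\pi_j/S$ and $\lambda=\delta$. Compute a minimizer $w$ of $\psi$. Set $A=\delta$, $X=\delta v$ and $H_j=\delta h(z_j,\cdot)$.
>
> **Iteration:**
>
> 1. Compute a minimizer $w$ of $\psi$. Let $\bar\beta$ be the time remaining until the first unprocessed event.
> 2. Let $\beta_j$ be the largest minimizer of $U_j$ on $[0,\bar\beta]$, and put $\beta=\min_j\beta_j$. If $\beta<\bar\beta$, select an index $j$ with $\beta_j=\beta$ and a maximizer $\zeta$ in (3.6) with $h(z_j,\zeta)\ge0$.
> 3. Add $\beta$ to $A$ and $\beta v$ to $X$. For all $\ell\le m$, add $\beta h(z_\ell,\cdot)$ to $H_\ell$.
> 4. If $\beta<\bar\beta$, test the selected $\Psi_j$ at $(z_j,\zeta)$.
>    - After a primal cut, intersect $P_j$ with $\{h(\cdot,\zeta^+)\le0\}$.
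>    - After a dual cut, intersect $D_j$ with $\{h(z^+,\cdot)\le0\}$.
>    - In both cases, multiply $\mu_j$ by $1+\frac1{512Sq_j}$. Stop if $S\sum_\ell\mu_\ell\ge2\eta$.
> 5. If $\beta=\bar\beta$, process the event. At the event $A_{i,k}$, call $f_i$ at
> $$y=\frac{X+(A_{i,k+1}-A_{i,k})\,v}{A_{i,k+1}}.$$
>
> **Output:** $\bar x=X/A$.

**Lemma 3** *The method is well defined. At all times, for $u\in\operatorname{dom}\Psi_j$ and $|\xi|\le1$,*
$$F_{P_j}\big(u,\Psi_j(u)+4\delta\big)\le S,\qquad F_{D_j}\big(\xi,\Psi_j^*(\xi)+4\delta\big)\le S.\tag{3.7}$$

**Proof:** We have $|\Psi_j(u)|\le1$, $|\Psi_j^*(\xi)|\le2$ and $\delta\le\frac1{16}$. So the balls of radius $\delta$ about both points lie in $\mathcal B_3$. At the corresponding point, every cut holds with slack at least $4\delta$, and its gradient has norm at most $\sqrt{10}$. Hence these balls are never cut, and the barriers are at most $\ln(3/\delta)\le S$. It follows that the extrema in (3.5) and (3.6) are finite. They are attained by compactness and semicontinuity.

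Let $\beta=\beta_j<\bar\beta$. Take $\beta'\in(\beta,\bar\beta]$ and a maximizer $\zeta'$ for $U_j(\beta')$. Then
$$U_j(\beta)\le U_j(\beta')\le U_j(\beta)+(\beta'-\beta)h(z_j,\zeta'),$$
so $h(z_j,\zeta')\ge0$. Any limit point of $\zeta'$ as $\beta'\downarrow\beta$ is the maximizer required in Step 2. □

**Lemma 4** *The method stops after at most $K_i$ calls of each $f_i$. The numbers $N_j$ of tests satisfy*
$$N_j\le513\,q_jS\ln(6m),\qquad\sum_jN_j\le2048\,\bar qS.\tag{3.8}$$

**Proof:** The bound for $f_i$ is built into the list of events. Put $\gamma_j=1/(512Sq_j)$. The stopping rule ensures $S\sum_j\mu_j\le3\eta$ at all times, that is,
$$\sum_j\pi_j(1+\gamma_j)^{N_j}\le3.$$
The first bound follows from $\pi_j\ge\frac1{2m}$ and $\ln(1+\gamma_j)\ge\gamma_j/(1+\gamma_j)$. Bernoulli's inequality gives $\sum_j\pi_j\gamma_jN_j\le2$. Together with $\pi_j\gamma_j\ge1/(1024S\bar q)$, this proves the second bound. Each iteration makes a test or processes an event, so the run is finite. □

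## 4 Rate of convergence

In this section, $A$ is the stopping time and $\mu$ is the final value of $\sum_j\mu_j$. The point $w$ and its current model value $\hat\phi(w)$ are piecewise constant functions of time, equal to their initial values on $[0,\delta]$. All integrals are taken over time, so they are finite sums.

Every change of $\psi$ other than a doubling of $\lambda$ increases it pointwise. Let $G\ge0$ be the total increase of $\psi^*$ caused by these changes. A primal cut removes the current $z_j$ from the interior of $P_j$, since $h(\cdot,\zeta^+)$ is not constant. Lemma 2 gives
$$G\ge\sum_{\text{primal cuts}}\frac{\mu_j}{16q_j}.\tag{4.1}$$
Here $j$ is the tested index and $\mu_j$ is its weight before the test. Let $G'$ be the same sum over the dual cuts.

We first compare the terms $\tilde\Psi_j$ with their models.

**Lemma 5**
$$A\sum_j\tilde\Psi_j(B_j\bar x)\le\int_0^A\sum_jt_j+12m\delta+S\mu-G'.\tag{4.2}$$

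**Proof:** Consider the value $\max_\zeta[H_j(\zeta)-\mu_jF_{D_j}(\zeta)]$. Since $|h(z_j,\cdot)|\le8$ on $\mathcal B_3$, it is initially at most $8\delta$. It does not grow in Step 3, because $U_j$ is convex and $\beta\le\beta_j$. It does not grow when $\mu_j$ increases. A dual cut removes a maximizer from the interior of $D_j$, and so lowers the value by at least $\mu_j/(16q_j)$, by Lemma 2. The sum of these values over $j$ therefore ends at most $8m\delta-G'$.

Let $\xi_j$ attain the maximum in (3.3) for $u=B_j\bar x$, and put $\zeta_j=(\xi_j,\Psi_j^*(\xi_j)+4\delta)$. Then
$$H_j(\zeta_j)=A\tilde\Psi_j(B_j\bar x)-4\delta A-\int_0^At_j,$$
and $F_{D_j}(\zeta_j)\le S$ by (3.7). Summing over $j$ gives (4.2). □

Next we do the same for the terms $f_i$. Denote
$$E=\sum_iL_iR^{1+\nu_i}K_i^{-(1+3\nu_i)/2}.$$

**Lemma 6** *If $E\le\eta/100$, then*
$$A\sum_if_i(\bar x)\le\int_0^A\sum_i\hat f_i(v)+3\eta+\tfrac12G.\tag{4.3}$$

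**Proof:** Fix a term and drop its index. Its calls, numbered from $k=0$, divide the run into at most $K$ segments. Segment $k$ starts at time $A_k=(k/K)^4$ with a call at $y_k$. Put $a_k=A_{k+1}-A_k$. Let $v_k$ be the point $v$ used to form $y_k$, with $v_0=x_0$. Let $x(\tau)$ be the average of $v$ over $[0,\tau]$.

If the segment ends at time $\tau$, then (3.2) gives
$$\tau f(x(\tau))\le A_kf(x(A_k))+\int_{A_k}^\tau\hat f(v)+\tau L\|x(\tau)-y_k\|^{1+\nu},\tag{4.4}$$
where the first term is absent for $k=0$. Indeed, $l_{y_k}$ is affine, lies below $f$, and lies below $\hat f$ throughout the segment.

For every segment but the last, $\tau=A_{k+1}$, and
$$\|x(\tau)-y_k\|\le\frac{a_kr_k}{A_{k+1}},\tag{4.5}$$
where $r_k\le2R$ is the maximum of $\|v-v_k\|$ over the segment. For the last segment, (4.5) holds with $r_k=2R$. To see this, extend $v$ to $[\tau,A_{k+1}]$ by the constant $x(\tau)$, which leaves the average unchanged.

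We have $a_k\le\frac4KA_{k+1}^{3/4}$, $A_{k+1}\le1$ and $1-\frac{1+\nu}4\ge\frac{1+\nu}4$. So the last term of (4.4) is at most $L\,(4r_kA_{k+1}^{1/4}/K)^{1+\nu}$. By Hölder's inequality, these terms add up to at most
$$LK^{-(1+3\nu)/2}(16Y)^{(1+\nu)/2},\qquad Y=\sum_kr_k^2\sqrt{A_{k+1}}.\tag{4.6}$$

Call a segment *regular* if it is neither the first nor the last and contains no doubling. In such a segment $\psi$ only increases, however many cuts are made for other terms. Let $\Delta_k$ be the increase of $\psi^*$ from just before call $k$ to just before call $k+1$. At the first of these moments, $v_k$ is a component of a minimizer of $\psi$. Strong convexity therefore gives
$$\frac{\eta\sqrt\lambda}{2R^2}\,r_k^2\le\Delta_k.\tag{4.7}$$
Since $A_{k+1}\le2\lambda$ and $\sum_k\Delta_k\le G$, the regular segments contribute at most $3R^2G/\eta$ to $Y$.

The last segment contributes at most $4R^2$. Each remaining segment contains a time at which $\lambda$ was initialized or doubled. These times are distinct powers of two, at most $\frac12$. Listed backwards, the right ends of these segments are thus at most $1,\frac12,\frac14,\dots$, and their contribution is at most $4R^2\sum_{s\ge0}2^{-s/2}<14R^2$.

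Hence $Y\le R^2(18+3G/\eta)$. Summed over all terms, (4.6) is at most
$$16E\,(18+3G/\eta)\le3\eta+\tfrac12G.$$
Adding the inequalities (4.4) completes the proof. □

Finally, we compare the models with the optimal value. The whole gain $G$ appears here with a negative sign. Half of it will pay for (4.3), and the other half for the primal cuts.

**Lemma 7**
$$\int_0^A\hat\phi(w)\le A\phi^*+4m\delta+\tfrac74\eta+3S\mu-G.\tag{4.8}$$

**Proof:** Divide the run into at most $S$ phases with constant $\lambda$. A phase occupies the time interval $[\lambda,\lambda']$, where $\lambda'=2\lambda$, except that $\lambda'=A\le2\lambda$ in the last phase. Let $\psi_e$ and $\hat\phi_e$ be the functions (3.5) at the end of the phase. Let $\psi'$ be $\psi_e$ with $\lambda$ replaced by $\lambda'$, and let $w'$ minimize $\psi'$. Since $d\ge0$,
$$\min\psi'\ge\min\psi_e+(\lambda'-\lambda)\,\hat\phi_e(w').\tag{4.9}$$

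Take any moment of the phase, with its function $\psi$ and minimizer $w$. The sets $P_j$ only shrink, so the points $z_j'$ of $w'$ belong to the current $P_j$. Apply convexity and (2.2) to the inequality $\psi(w)\le\psi(\frac12(w+w'))$. As $\hat\phi\le\hat\phi_e$, we obtain
$$\lambda\big(\hat\phi(w)-\hat\phi_e(w')\big)\le\tfrac12\eta\sqrt\lambda+2\mu\ln2.$$
Since $\lambda'-\lambda\le\lambda$, integration and (4.9) give
$$\int_\lambda^{\lambda'}\hat\phi(w)\le\min\psi'-\min\psi_e+\tfrac12\eta\sqrt\lambda+2\mu\ln2.$$

The integral over $[0,\delta]$ is at most the initial value of $\psi^*$. The function $\psi'$ of one phase is the initial function of the next, and the increases of $\psi^*$ inside the phases add up to $G$. Let $\psi'$ now refer to the last phase. Summation yields
$$\int_0^A\hat\phi(w)\le\min\psi'-G+\tfrac54\eta+2S\mu.$$
Evaluate $\psi'$ at $v=x^*$, $t_j=\Psi_j(B_jx^*)+4\delta$. By (3.7), its value there is at most $A\phi^*+4m\delta+\frac12\eta+S\mu$. This proves (4.8). □

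The three lemmas combine into the main result.

**Theorem 1** *Let problem (3.1) satisfy the assumptions of Section 3, and let*
$$1000\sum_{i=1}^p\frac{L_iR^{1+\nu_i}}{K_i^{(1+3\nu_i)/2}}\le\epsilon.\tag{4.10}$$
*Then method $\mathcal M$ returns $\bar x\in Q$ with $\tilde\phi(\bar x)\le\phi^*+\epsilon$. If all $\Psi_j$ are finite and $V$-Lipschitz on $\mathcal B_1$, this means $\phi(\bar x)\le\phi^*+\epsilon$.*

*The method calls $f_i$ at most $K_i$ times. With $S$ defined by (3.4), it tests $\Psi_j$ at most $513(n_j+1)S\ln(6m)$ times, and it makes at most $2048\,S\sum_j(n_j+1)$ tests in total. A test costs one call of a subgradient oracle or of a conjugate oracle.*

**Proof:** The counts are those of Lemma 4. Condition (4.10) says that $E\le\eta/100$, and (3.4) gives $16m\delta\le\eta$. Adding (4.2), (4.3) and (4.8), we get
$$A\big(\tilde\phi(\bar x)-\phi^*\big)\le\tfrac{23}4\eta+4S\mu-\tfrac12(G+G').$$
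Initially $S\sum_j\mu_j=\eta$, and a test of $\Psi_j$ increases this quantity by $\mu_j/(512q_j)$. By (4.1), it follows that $G+G'\ge32(S\mu-\eta)$. Hence
$$A\big(\tilde\phi(\bar x)-\phi^*\big)\le\tfrac{39}4\eta-12(S\mu-\eta).\tag{4.11}$$
If the method stops in Step 4, then $S\mu\ge2\eta$ and the right-hand side is negative. Otherwise $A=1$, and the right-hand side is less than $10\eta=\epsilon$. □

**Corollary 1** *On the ball $\mathcal B_R\subset\mathbb R^n$, let $f$ be convex with $L$-Lipschitz gradient, and let $\Psi$ be convex with an oracle returning values and subgradients of norm at most $M$. Then an $\epsilon$-minimizer of (1.1) on this ball can be found with*
$$\Big\lceil23\sqrt{LR^2/\epsilon}\,\Big\rceil\ \text{ calls of }f\qquad\text{and}\qquad O\Big(n\ln\Big(2+\frac{MR+LR^2}\epsilon\Big)\Big)\ \text{ calls of }\Psi.$$

**Proof:** Take $d(x)=\frac12|x|^2$, $B_1x=x/R$, $\Psi_1(u)=\Psi(Ru)-\Psi(0)$ and $V=MR$. □

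**Remark 1** Compare these counts with the lower bounds for deterministic first-order methods on a Euclidean ball. For a single term satisfying (3.2), in dimension large enough relative to $K_i$, the worst-case error after $K_i$ calls is $\Omega(L_iR^{1+\nu_i}K_i^{-(1+3\nu_i)/2})$ [11, 4]. A single $V$-Lipschitz term on $\mathcal B_1\subset\mathbb R^{n_j}$ needs $\Omega(n_j\ln(V/\epsilon))$ calls when $\epsilon$ is below a small constant times $V/n_j$ [11].

Fix the number of terms, and let the $K_i$ be polynomially bounded in $V/\epsilon$. In the regimes above, all counts of Theorem 1 are then simultaneously optimal up to constant factors. None of them could be improved in order even if all other terms were zero.

## 5 Applications and variants

### 5.1 Feasible sets given by oracles

Let $\mathcal C\subseteq\mathcal B_R\subset\mathbb R^n$ be nonempty, closed and convex. Let $f$ be $M$-Lipschitz on $\mathcal B_R$ and satisfy (3.2) there, in the Euclidean norm, with constants $L$ and $\nu$. Note that $f$ must be available on the whole ball.

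**Theorem 2** *Suppose that $\mathcal C$ is given either by (a) a linear minimization oracle, or by (b) a separation oracle and a number $r>0$ with $\mathcal B_r\subseteq\mathcal C$. In case (a), put $r=R$. Then a point $x\in\mathcal C$ with $f(x)\le\min_{\mathcal C}f+\epsilon$ can be found with*
$$K=O\Big(1+\big(LR^{1+\nu}/\epsilon\big)^{2/(1+3\nu)}\Big)$$
*calls of $f$ and $O\big(n\ln\big(2K+\frac{MR^2}{r\epsilon}\big)\big)$ calls of the oracle of $\mathcal C$.*

**Proof:** Take $Q=\mathcal B_R$, $B_1x=x/R$ and $V=MR^2/r$.

(a) Let $\Psi_1$ be the indicator of $\mathcal C/R$. Make one preliminary oracle call, run the method, and let $\mathcal C'$ be the convex hull of all answers. Every dual cut comes from a point of $\mathcal C'/R$. Hence the second inequality in (3.7), and with it Lemma 5, holds for the indicator of $\mathcal C'/R$ as well. The proof of Theorem 1 then gives
$$f(\bar x)+M\operatorname{dist}(\bar x,\mathcal C')\le\min_{\mathcal C}f+\epsilon.$$
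Return the projection of $\bar x$ onto the known polytope $\mathcal C'$.

(b) Let $\gamma$ be the gauge of $\mathcal C$; gauges are used for a similar purpose in [10]. Put $\Lambda=MR$ and
$$\Psi_1(u)=\Lambda\max\{\gamma(Ru)-1,\,0\},\qquad|u|\le1.$$
This function is $V$-Lipschitz and bounded by $V$.

One separation call implements its test. If $t\le0$, return $\zeta^+=0$. Otherwise query the point $x'=Ru/(1+t/\Lambda)$. If $x'\in\mathcal C$, return $z^+=z$. If not, we get a unit vector $g$ with $\langle g,x'\rangle\ge\max_{\mathcal C}\langle g,\cdot\rangle\ge r$, and return
$$\zeta^+=\Big(\frac{\Lambda R\,g}{\langle g,x'\rangle},\ \Lambda\Big).$$
This point lies in $\operatorname{epi}\Psi_1^*$ because $\gamma(\cdot)\ge\langle g,\cdot\rangle/\langle g,x'\rangle$. Moreover, $|\xi^+|\le V$ and $h(z,\zeta^+)=0$.

Run the method with accuracy $\epsilon/2$. By bisection on $[1,R/r]$, find an upper bound $\hat\gamma$ for $\max\{1,\gamma(\bar x)\}$ with error at most $\epsilon/(2\Lambda)$. Then $\bar x/\hat\gamma\in\mathcal C$, and
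$$f(\bar x/\hat\gamma)\le f(\bar x)+\Lambda(\hat\gamma-1)\le\phi(\bar x)+\tfrac\epsilon2\le\min_{\mathcal C}f+\epsilon.\qquad\square$$

### 5.2 Strongly convex objective

Let the norm be Euclidean, let $p=1$ with an $L$-Lipschitz gradient, and let all $\Psi_j$ be $V$-Lipschitz on $\mathcal B_1$. Suppose that $\phi$ is strongly convex with a known parameter $\sigma>0$, and that $\|x_0-x^*\|\le R$ for some $x_0\in Q$.

Apply Theorem 1 on the intersection of $Q$ with the ball of radius $R$ about $x_0$. Use $d(x)=\frac12\|x-x_0\|^2$, accuracy $\sigma R^2/8$ and $K=\lceil64\sqrt{L/\sigma}\rceil$. The output lies within $R/2$ of $x^*$, so we can restart with half the radius. After $O(\ln(2+\sigma R^2/\epsilon))$ stages we have an $\epsilon$-solution. Each stage uses $K$ gradients and $O(n_j\ln(2m)\ln(2K+mV/\epsilon))$ calls of $\Psi_j$.

### 5.3 Inexact auxiliary problems

With the matrices of the ellipsoids as additional variables, (3.5) and (3.6) are explicit convex problems of polynomial size. They involve $Q$ and $d$, but no oracle. We show that polynomially small errors in solving them are harmless.

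The number of iterations is at most $J=2048\bar qS+\sum_iK_i+S$. Suppose that each auxiliary problem is solved with error at most $\omega=\eta/(100mJ)$ in the objective value. Let $\hat U_j(\beta)$ be the value at the computed maximizer of (3.6). Call $\beta$ *safe* if $\hat U_j(\beta)\le\hat U_j(0)+\omega$ for all $j$.

If $\bar\beta$ is safe, advance by $\bar\beta$ and process the event. Otherwise, find by bisection a safe $\beta$ and an unsafe $\beta'$ with $0<\beta'-\beta\le\omega/8$. Advance by $\beta'$, and test a violating index $j$ at its computed maximizer $\zeta$. The value at $\zeta$ exceeds $U_j(0)$, so $h(z_j,\zeta)>0$ and the test is admissible.

The analysis changes in four places.

- Each application of Lemma 2 loses at most $\omega$, for a total of $J\omega$.
- Since $U_j$ is $8$-Lipschitz, an advance raises it by at most $3\omega$. This adds $3mJ\omega$ to (4.2).
- Inequality (4.8) acquires the term $(2S+1)\omega\le J\omega$.
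- The right-hand side of (4.7) becomes $(\sqrt{\Delta_k+\omega}+\sqrt\omega)^2\le1.05\Delta_k+23\omega$. A regular segment then contributes at most $(3\Delta_k+66\omega)R^2/\eta$ to $Y$. This adds $11J\omega$ to (4.3).

The total addition to (4.11) is at most $16mJ\omega<\eta/4$. So Theorem 1 holds with the same constants.

The constants above are large, an iteration is much more expensive than a closed-form proximal step, and we have not tested the method numerically. We do not know whether the same oracle bounds can be reached with cheap iterations, or whether the factor $\ln(6m)$ in the individual counts is necessary.
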